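# A Short Proof of Fast and Unbiased Variance Estimation for the Volume Under the Ordered ROC Surface

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Liu, Xu, Sun and Zhang showed that the variance of the empirical volume under the ordered three-class ROC surface (VUS) can be estimated without bias in $\mathcal O(N\log N)$ operations, where $N$ is the total sample size. Their proof uses six overlap statistics and nine dynamic programs. We give a shorter, self-contained proof for the same estimator, assuming independent i.i.d. samples of at least two observations each. A known identity for U-statistics reduces the problem to counting pairs of disjoint increasing triples. Once the middle sample is sorted, the available choices in each outer sample are nested, and one running sum gives the count. The same argument recovers the original nine-count formulas for data without ties, and shows that the three-class estimator is never negative. For $k$ classes, a single recurrence computes the estimator in $\mathcal O(N\log N+kN)$ comparisons and arithmetic operations.

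**INDEX TERMS** Receiver operating characteristic (ROC), volume under the surface (VUS), unbiased variance estimation, placements, fast algorithm.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\theta,\ \hat\theta$ | Population and sample VUS |
| $\hat\sigma^2$ | Estimator of the variance of $\hat\theta$ |
| $n_i,\ n_i'$ | Size of sample $i$, and $n_i-1$ |
| $N,\ M,\ M'$ | $\sum_i n_i$, $\prod_i n_i$ and $\prod_i n_i'$ |
| $\mathbb P,\ \mathbb E,\ \mathbb V$ | Probability, expectation and variance |
| $\mathcal I(\cdot)$ | Indicator function |

## I. INTRODUCTION

Many diagnostic tests must separate three ordered conditions, such as absent, mild and severe disease. The volume under the ROC surface summarizes the accuracy of such a test in one number [2]. A confidence interval for this number requires a variance estimate. Variance formulas were given by Dreiseitl *et al.* [3] and by Nakas and Yiannoutsos [4], and a quadratic-time algorithm by Waegeman *et al.* [5].

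Liu *et al.* [1] obtained an estimator that is both unbiased and fast. Their main result is their Theorem 2, together with the unbiasedness statement and the algorithm that accompany it. For continuous populations, it says that the estimator (3) below

1. is exactly unbiased;
2. can be computed in $\mathcal O(N\log N)$ operations;
3. can be expressed through nine counts of order patterns, each computable within that bound.

Their proof takes expectations in a seven-term variance formula, splits the overlap statistics into order patterns, and counts each pattern by dynamic programming. For $k$ classes they prove unbiasedness by induction, and their operation bound is exponential in $k$.

Several related ideas are available. The variance of a U-statistic can be estimated without bias by its square minus an average over disjoint pairs of subsamples; see Wang and Lindsay [6], and Wang and Guo [7] for several samples. For two classes, Brunner and Konietschke [8] express the unbiased estimator through the *placements* of Orban and Wolfe [9] and prove that it is nonnegative. Sorting followed by prefix sums is a standard way to accelerate such computations [10]. A sequel to [1] treats discrete measurements [11], and Feng *et al.* [12] compute the multi-class volume by a graph method. We have not had access to the full texts of [11] and [12].

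The identity of [6], [7] shortens the proof of unbiasedness, but it does not give a fast algorithm, because the average over disjoint pairs is a sixfold sum. Our contribution is to evaluate this sum directly. Let $a_j$ be the number of class-1 observations below the $j$th smallest class-2 observation, and let $c_j$ be the number of class-3 observations above it. We show that the estimator of [1] equals

$$
\Big(\frac1M\sum_j a_jc_j\Big)^2-\frac{2}{MM'}\sum_{j<l}a_j(c_j-1)(a_l-1)c_l .
$$

We have not found this formula in earlier work. Statements 1 and 2 then take one paragraph each, with no variance expansion, no enumeration of order patterns and no dynamic programming tables. Statement 3 is no longer needed for the algorithm, but it follows from the same count. No proof below relies on a cited result.

Section II fixes the setting, and Section III proves unbiasedness. Section IV derives the algorithm and the nine-count formulas. Section V works through an example, Section VI discusses nonnegativity and $k$ classes, and Section VII concludes.

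## II. ORDERED THREE-CLASS ROC SURFACE

For $i=1,2,3$, let $X_{i1},\dots,X_{in_i}$ be i.i.d. copies of a real random variable $X_i$. Throughout, the samples are mutually independent and $n_i\ge2$, as the estimator requires. Running times count comparisons and arithmetic operations at unit cost.

Two thresholds $x<z$ divide the real line into three decision regions. The probabilities of correct classification form the point

$$
\big(\mathbb P(X_1<x),\ \mathbb P(x<X_2<z),\ \mathbb P(z<X_3)\big),
$$

which traces the ROC surface as the thresholds vary.

## III. VOLUME UNDER THE SURFACE

### A. DEFINITION OF VUS

For continuous populations, the volume under the surface is [2]

$$
\theta=\mathbb P(X_1<X_2<X_3). \tag{1}
$$

We take (1) as the definition for arbitrary populations. Ties are therefore allowed unless stated otherwise, but they receive no fractional credit.

Call an index triple $t=(t_1,t_2,t_3)$ a *chain* if $X_{1t_1}<X_{2t_2}<X_{3t_3}$. Each of the $M$ index triples is a chain with probability $\theta$. Hence

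$$
\hat\theta=\frac{\text{number of chains}}{M} \tag{2}
$$

satisfies $\mathbb E(\hat\theta)=\theta$.

### B. UNBIASED ESTIMATOR OF $\mathbb V(\hat\theta)$

An ordered pair $(t,t')$ of index triples has *overlap* $A=\{i:t_i=t_i'\}$. The number of pairs with overlap $A$ is $Mw_A$, where $w_A=\prod_{i\notin A}n_i'$. Let $P_A$ be the number of these pairs in which both triples are chains, and put $\hat q_A=P_A/(Mw_A)$. The estimator of Liu *et al.* is

$$
\hat\sigma^2=\frac1{M'}\sum_{A\ne\emptyset}w_A\big(\hat q_A-\hat\theta^2\big). \tag{3}
$$

This is [1, Eq. (14)] in compact notation. The term for $A=\{1,2,3\}$ is $\hat\theta(1-\hat\theta)$, and the other six terms involve the statistics $\hat q_{12},\hat q_{13},\hat q_{23},\hat q_1,\hat q_2,\hat q_3$ of that paper.

The following theorem identifies (3) with the estimator of [6], [7].

**Theorem 1:** *For independent i.i.d. samples with all $n_i\ge2$,*

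$$
\hat\sigma^2=\hat\theta^2-\frac{P_\emptyset}{MM'}\qquad\text{and}\qquad\mathbb E(\hat\sigma^2)=\mathbb V(\hat\theta). \tag{4}
$$

*Proof:* Among all $M^2$ ordered pairs of index triples, the proportion consisting of two chains is $\hat\theta^2$. Grouping the pairs by overlap gives

$$
\sum_A w_A(\hat q_A-\hat\theta^2)=0 .
$$

The sum in (3) omits only $A=\emptyset$, and $w_\emptyset=M'$. Thus $\hat\sigma^2=\hat\theta^2-\hat q_\emptyset$, which is the first claim. Two triples with empty overlap use disjoint sets of observations, so both are chains with probability $\theta^2$. Therefore $\mathbb E(\hat\sigma^2)=\mathbb E(\hat\theta^2)-\theta^2=\mathbb V(\hat\theta)$. □

## IV. EFFICIENT ALGORITHM

### A. UNBIASED ESTIMATOR OF $\mathbb V(\hat\theta)$: CLOSED FORM

Relabeling observations within a class changes none of the counts $P_A$. We may therefore arrange that $X_{21}\le\dots\le X_{2n_2}$. Define the placements

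$$
a_j=\#\{i:X_{1i}<X_{2j}\},\qquad c_j=\#\{i:X_{3i}>X_{2j}\},\qquad 1\le j\le n_2 .
$$

**Theorem 2:** *For any three samples with all $n_i\ge2$,*

$$
\hat\theta=\frac1M\sum_j a_jc_j,\qquad
P_\emptyset=2\sum_{j<l}a_j(c_j-1)(a_l-1)c_l . \tag{5}
$$

*Consequently, $\hat\theta$ and $\hat\sigma^2$ can be computed in $\mathcal O(N)$ operations after sorting, and in $\mathcal O(N\log N)$ operations in all.*

*Proof:* Exactly $a_jc_j$ chains have middle index $j$, which gives the first formula. Now count pairs of disjoint chains whose first chain has middle index $j$ and whose second has middle index $l>j$.

- Everything below $X_{2j}$ is also below $X_{2l}$. Choose the class-1 member of the first chain in $a_j$ ways. Exactly $a_l-1$ choices then remain for the second chain.
- Everything above $X_{2l}$ is also above $X_{2j}$. Choose the class-3 member of the second chain in $c_l$ ways. Exactly $c_j-1$ choices then remain for the first chain.

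Multiplying, summing over $j<l$, and doubling for the order of the two chains gives the second formula. Two merges of the sorted samples produce all $a_j$ and $c_j$. Finally, any sum $\sum_{j<l}u_jv_l$ is evaluated in one pass over $l$ by maintaining $\sum_{j<l}u_j$. By (4), this yields $\hat\sigma^2$. □

Theorems 1 and 2 prove statements 1 and 2 of the Introduction. The complete procedure is as follows.

**Algorithm 1: VUS and its unbiased variance estimate**

```
sort the three samples and merge to obtain a[j], c[j]
S ← 0;  R ← 0;  D ← 0
for j = 1, ..., n2:
    S ← S + a[j]·c[j]
    D ← D + 2·R·(a[j] − 1)·c[j]
    R ← R + a[j]·(c[j] − 1)
return  S/M  and  (S/M)² − D/(M·M′)
```

### B. RECOVERY OF THE COUNTS $S_1$ TO $S_9$

We now prove statement 3, which is the literal form of [1, Theorem 2]. Suppose that the observations are distinct, as holds almost surely for continuous populations. List their class labels in increasing order of value. The numbers $S_1,\dots,S_9$ of [1] count the subsequences of this list that spell the patterns in Table 1.

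**TABLE 1.** The nine counts in terms of placements.

| Count | Pattern | Value |
|---|---|---|
| $S_1$ | 123 | $\sum_j a_jc_j$ |
| $S_2$ | 1233 | $\sum_j a_j\binom{c_j}2$ |
| $S_3$ | 1223 | $\sum_{j<l}a_jc_l$ |
| $S_4$ | 1123 | $\sum_j\binom{a_j}2c_j$ |
| $S_5$ | 12233 | $\sum_{j<l}a_j\binom{c_l}2$ |
| $S_6$ | 12323 | $\sum_{j<l}a_j(c_j-c_l)c_l$ |
| $S_7$ | 11233 | $\sum_j\binom{a_j}2\binom{c_j}2$ |
| $S_8$ | 11223 | $\sum_{j<l}\binom{a_j}2c_l$ |
| $S_9$ | 12123 | $\sum_{j<l}a_j(a_l-a_j)c_l$ |

**Theorem 3:** *If all observations are distinct, then $M\hat\theta=S_1$ and*

$$
\begin{gathered}
P_{12}=2S_2,\qquad P_{13}=2S_3,\qquad P_{23}=2S_4,\\
P_1=4S_5+2S_6,\qquad P_2=4S_7,\qquad P_3=4S_8+2S_9 .
\end{gathered} \tag{6}
$$

*Each $S_m$ can be computed in $\mathcal O(N)$ operations after sorting.*

*Proof:* Each value in Table 1 follows by choosing the class-2 members of the pattern first. Between $X_{2j}$ and $X_{2l}$ lie $a_l-a_j$ observations of class 1 and $c_j-c_l$ of class 3. After expansion, every entry is a single sum or a combination of at most two sums $\sum_{j<l}u_jv_l$. This gives the time bound.

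The count in Theorem 2 also applies when $j=l$. If the two chains share their class-1 member, the factor $a_l-1$ is omitted. If they share their class-3 member, the factor $c_j-1$ is omitted. Hence

$$
P_A=\sum a_jc_l\,(a_l-1)^{\mathcal I(1\notin A)}(c_j-1)^{\mathcal I(3\notin A)}, \tag{7}
$$

where a factor with exponent zero is $1$. The sum runs over $j=l$ if $2\in A$. Otherwise it runs over $j<l$ and is doubled.

Comparison with Table 1 gives the formulas for $P_{12},P_{13},P_{23}$ and $P_2$ directly. For $P_1$, write $c_j-1=(c_l-1)+(c_j-c_l)$. For $P_3$, write $a_l-1=(a_j-1)+(a_l-a_j)$. □

Dividing each $P_A$ in (6) by $Mw_A$ and substituting into (3) gives [1, Eqs. (27)–(34)].

## V. NUMERICAL EXAMPLE

Take the samples $\{1,2,5\}$, $\{3,6,8\}$ and $\{4,7,9\}$. Then $M=27$, $M'=8$, $a=(2,3,3)$ and $c=(3,2,1)$. Algorithm 1 gives $S=15$ and $D=60$, so

$$
\hat\theta=\frac59,\qquad\hat\sigma^2=\frac{25}{81}-\frac{60}{216}=\frac5{162}.
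$$

For comparison, the nine counts are $15,9,9,12,2,11,6,6,6$. By Theorem 3,

$$
\sum_{A\ne\emptyset}P_A=15+18+18+24+30+24+36=165 .
$$

Since $\sum_{A\neq\emptyset}w_A=19$, the original formula (3) gives the same value:

$$
\frac18\Big(\frac{165}{27}-19\cdot\frac{25}{81}\Big)=\frac5{162}.
$$

## VI. DISCUSSION

### A. NONNEGATIVITY

The closed form gives a three-class analogue of the nonnegativity result in [8].

**Corollary 1:** *For any three samples with all $n_i\ge2$, put $p_j=a_jc_j/(n_1n_3)$. Then*

$$
\hat\sigma^2\ge\frac1{n_2n_2'}\sum_j(p_j-\hat\theta)^2\ge0 .
$$

*Proof:* We have $(a-1)/(n-1)\le a/n$ whenever $a\le n$ and $n\ge2$. In a nonzero term of the second sum in (5), all four factors are positive. Applying the inequality to $a_l$ and to $c_j$ therefore gives

$$
\frac{P_\emptyset}{MM'}\le\frac{1}{n_2n_2'}\sum_{j\ne l}p_jp_l
=\hat\theta^2-\frac1{n_2n_2'}\sum_j(p_j-\hat\theta)^2 ,
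$$

where the equality uses $\sum_jp_j=n_2\hat\theta$. Now apply (4). □

### B. EXTENSION TO $k$-CLASS CASES

For $k\ge2$ classes, let $\theta=\mathbb P(X_1<\dots<X_k)$. Define chains, overlaps, $\hat\theta$ and $\hat\sigma^2$ as in Section III, with index $k$-tuples in place of triples.

Formula (3) is then the estimator of [1, Theorem 3], whose subscripts list the classes that are *not* shared. In [1, Eq. (54)] we read $\hat\theta^2$ for the misprinted $\hat\theta$ in the first sum, and count each set of subscripts once. This is the reading that agrees with the three-class formula of that paper.

The algorithm below applies the classical recurrence for counting subwords [13, Ch. 6] to two disjoint subwords at once.

**Theorem 4:** *For $k\ge2$ independent i.i.d. samples with all $n_i\ge2$, both statements in (4) hold. Moreover, $\hat\theta$ and $\hat\sigma^2$ can be computed in $\mathcal O(N\log N+kN)$ operations, with an implied constant independent of $k$.*

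*Proof:* The proof of Theorem 1 does not use the number of classes, so (4) holds.

Sort the pooled observations in increasing order, placing higher classes first among equal values. Chains are then exactly the subsequences with labels $1,2,\dots,k$.

Read the list from left to right. For $0\le r,s\le k$, let $C_{r,s}$ count the ordered pairs of disjoint subsequences, in the part already read, with labels $1,\dots,r$ and $1,\dots,s$. Initially $C_{0,0}=1$ and all other entries are zero. A new observation of class $i$ is either unused, or ends the first subsequence, or ends the second. Thus

$$
C_{r,s}\leftarrow C_{r,s}+\mathcal I(r=i)\,C_{r-1,s}+\mathcal I(s=i)\,C_{r,s-1}, \tag{8}
$$

with old values on the right and entries with a negative index taken as zero.

At the end, $C_{k,0}=M\hat\theta$ and $C_{k,k}=P_\emptyset$, so (4) gives $\hat\sigma^2$. Each observation changes only row $i$ and column $i$, which together have $2k+1$ entries. Initialization costs $\mathcal O(k^2)$, which is $\mathcal O(kN)$. □

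*Remark 1:* Every entry $C_{r,s}$ is an integer between $0$ and $M^2$. Exact evaluation of (8) therefore needs only additions of integers with $\mathcal O(k\log N)$ bits.

*Remark 2:* Liu *et al.* give the bound $\mathcal O(N\log N+\lambda(k)N)$ with $\lambda(k)$ exponential in $k$. They leave open the value of $k$ at which the $\mathcal O(2^kN^2)$ method of [5] becomes preferable. With (8) one may take $\lambda(k)=\mathcal O(k)$, so these operation bounds have no such crossover.

## VII. CONCLUSION

The fast unbiased variance estimator of Liu *et al.* is the squared sample VUS minus the proportion of disjoint pairs of index triples that are both increasing. Independence makes this difference unbiased, and nesting makes the proportion computable with one running sum. The same viewpoint recovers the nine-count formulas, proves nonnegativity for three classes, and gives an operation count that is linear in the number of classes.
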